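# Generic Convexificators and KKT Conditions in Locally Star-shaped and Semilocally Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kabgani and Soleimani-damaneh characterized optimality by KKT conditions for locally star-shaped problems in $\mathbb{R}^n$ whose objective and binding constraints admit upper regular convexificators. We extend their theorem to convexificators that are exact only in a residual set of directions. Keeping their nondegeneracy condition, we drop their boundedness assumption and replace their constraint qualification by the condition that the feasible set lies in no hyperplane. Every function that is semilocally convex at all points of a full-dimensional locally star-shaped set admits such a convexificator, even if it is not measurable. Consequently, at a point of a locally star-shaped set $X$, the KKT conditions characterize optimality for all semilocally convex programs on $X$ with a strictly feasible point if and only if the tangent cone of $X$ at that point is convex.

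**Key words:** *nonsmooth optimization, semilocal convexity, convexificator, constraint qualification, KKT conditions, Baire category*

**Mathematics Subject Classification:** *90C26, 90C46, 26B25*

## 1 Introduction

Lasserre [12] showed that the KKT conditions characterize the minimizers of a smooth convex function over a convex set described by smooth, possibly nonconvex, inequalities. He assumed Slater's condition and nonvanishing gradients of the binding constraints. Dutta and Lalitha [4] passed to regular locally Lipschitz constraints, and Martínez-Legaz [14] to tangentially convex ones. Kabgani and Soleimani-damaneh [9] allowed discontinuous data, a locally star-shaped feasible set and a semilocally convex objective. Their tool was the upper regular convexificator (URC) of [3, 7].

Related developments include semi-infinite multiobjective problems [8], comparisons of constraint qualifications (CQs) [2], and Ho's nearly convex feasible sets [6]. Mohebi [15] treated the latter under Abadie's CQ with tangentially convex constraints. Lara and Ramos [11] studied convex feasible sets with non-Lipschitz constraints by means of strong subdifferentials. The nonsmooth characterizations in [4, 9, 11, 14, 15] assume a link between a directional derivative and a support function.

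Semilocal convexity, introduced by Ewing [5] and studied further in [10], does not provide a URC. A function that is semilocally convex at every point may have a nonconvex directional derivative, and may even be nonmeasurable. Weir [19] obtained multiplier rules for such functions through a theorem of the alternative, in which a closedness assumption makes the image set convex. The theory of nearly convex functions in Minty's sense [18] does not cover them either, since those functions are convex on the interior of their domains.

In this paper we introduce generic URCs, for which the Dini derivative equals the support function only on a suitable residual set. We prove three results.

1. If $h$ is semilocally convex at every point of a locally star-shaped set $X$ with $\operatorname{aff}X=\mathbb{R}^n$, then its subdifferential relative to $X$ is a generic URC at every point (Theorem 3.5).
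2. The KKT characterization of [9] holds for generic URCs, bounded or not, and in the presence of a locally star-shaped ground set with a convex tangent cone (Theorem 5.1). The nondegeneracy condition of [9] is kept, and the nonbinding constraints need only a radial condition. The CQ is that the feasible set lies in no hyperplane. It is strictly weaker than the CQ of [9], and it cannot be weakened for semilocally convex objectives (Theorem 5.2).
3. For everywhere semilocally convex data on a locally star-shaped set $X$, the KKT theorem under strict feasibility holds at $\bar x$ for all such data exactly when $T_X(\bar x)$ is convex (Theorem 5.3). No continuity, closedness or convexificator assumption is made.

Section 2 fixes the notation and recalls the theorem of [9]. Section 3 develops the structure of semilocally convex functions. Section 4 treats the CQ, Section 5 contains the optimality conditions and examples, and Section 6 summarizes the results.

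## 2 Preliminaries

Let $n\ge1$, $X\subseteq\mathbb{R}^n$ and $f,g_1,\dots,g_m:X\to\mathbb{R}$. We study the problem
$$\min f(x)\quad\text{s.t.}\quad x\in K:=\{x\in X: g_i(x)\le0,\ i=1,\dots,m\}.\tag{2.1}$$
For $\bar x\in K$, put $I(\bar x):=\{i:g_i(\bar x)=0\}$. In [9], $X=\mathbb{R}^n$.

We write $\operatorname{cone}S$ and $\operatorname{pos}S$ for the cone and the convex cone generated by $S$, both containing $0$. The support function of $S$ is $\sigma_S(d):=\sup_{\zeta\in S}\langle\zeta,d\rangle$, and its polar cone is $S^\circ:=\{d:\sigma_S(d)\le0\}$. We use the conventions $\operatorname{pos}\emptyset=\{0\}$, $\sigma_\emptyset\equiv-\infty$ and $S+\emptyset=\emptyset$. Closure, interior and density always refer to the Euclidean topology.

For $\bar x\in S$, the cone $D_S(\bar x)$ consists of all $d$ such that $\bar x+td\in S$ for all small $t>0$. The tangent (contingent) cone is $T_S(\bar x)$, and $N_S(\bar x):=T_S(\bar x)^\circ$. The upper Dini derivative is
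$$h^+(\bar x;d):=\limsup_{t\downarrow0}\frac{h(\bar x+td)-h(\bar x)}{t}.$$

**Definition 2.1.** [5] A set $S$ is *locally star-shaped at* $x\in S$ if $S-x\subseteq D_S(x)$. In that case, $h:S\to\mathbb{R}$ is *semilocally convex (SLC) at $x$ on $S$* if, for each $y\in S$,
$$h(x+t(y-x))\le(1-t)h(x)+th(y)$$
for all $t>0$ below a threshold that may depend on $x$ and $y$. When no point is mentioned, these properties are required at every $x\in S$.

If $S$ is locally star-shaped at $\bar x$, then by [9, Theorem 3.1],
$$T_S(\bar x)=\operatorname{cl}\operatorname{cone}(S-\bar x),\qquad N_S(\bar x)=(S-\bar x)^\circ.\tag{2.2}$$
If $h$ is SLC at $\bar x$ on $S$, then
$$h^+(\bar x;x-\bar x)\le\frac{h(\bar x+t(x-\bar x))-h(\bar x)}{t}\tag{2.3}$$
whenever $x\in S$, $t>0$ and $\bar x+t(x-\bar x)\in S$. To see this, apply the definition with $y=\bar x+t(x-\bar x)$. In particular, the upper limit defining $h^+(\bar x;x-\bar x)$ is a limit in $[-\infty,+\infty)$.

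The subdifferential of $h$ relative to $X$ is the closed convex, possibly empty, set
$$\partial_Xh(x):=\{\zeta: h(y)\ge h(x)+\langle\zeta,y-x\rangle\ \ \forall y\in X\}.$$

**Definition 2.2.** [3, 7] A closed set $Z$ is a *URC* of $h:\mathbb{R}^n\to\mathbb{R}$ at $\bar x$ if $h^+(\bar x;d)=\sigma_Z(d)$ for all $d\in\mathbb{R}^n$.

The result to be improved is the following.

**Theorem 2.1.** [9, Theorems 5.3 and 5.4, Corollary 5.5] *Let $X=\mathbb{R}^n$, let $K$ be locally star-shaped at $\bar x$, and let $f$ be SLC at $\bar x$ on $K$ with a bounded URC $Z_0$. Suppose that $g_i$ has a URC $Z_i$ at $\bar x$ for $i\in I(\bar x)$, and is upper semicontinuous at $\bar x$ for $i\notin I(\bar x)$. With $\Gamma:=\bigcup_{i\in I(\bar x)}Z_i$, assume*
$$0\notin\Gamma\quad\text{and}\quad\exists y\in K,\ \exists\varepsilon>0:\ \ y+\varepsilon\zeta/\|\zeta\|\in K\quad\forall\zeta\in\Gamma.\tag{DCQ}$$
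*Then $\bar x$ is optimal if and only if $0\in\operatorname{conv}Z_0+\operatorname{cl}\operatorname{pos}\Gamma$. If $\operatorname{pos}\Gamma$ is closed, this is the usual KKT condition.*

We need four facts from Rockafellar [16].

- **(C1)** A convex function that takes the value $-\infty$ equals $-\infty$ on the interior of its effective domain. A proper convex function is continuous and subdifferentiable on that interior (Theorems 7.2, 10.1, 23.4).
- **(C2)** If $H$ is convex and finite at $0$, then $H'(0;d)=\sigma_{\partial H(0)}(d)$ for $d\in\operatorname{int}\operatorname{dom}H$, also when $\partial H(0)=\emptyset$ (Theorems 23.2, 7.2, 7.4).
- **(C3)** The subdifferential sum rule holds for proper convex functions whose domains have a common interior point. In particular, if finitely many closed convex cones have a common interior point, the polar of their intersection is the sum of their polars (Theorem 23.8).
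- **(C4)** If $C$ is nonempty, closed and convex and $0\notin C$, then $\operatorname{cl}\operatorname{pos}C=\bigcup_{\lambda\ge0}\lambda*C$. Here $\lambda*C:=\lambda C$ for $\lambda>0$, and $0*C$ is the recession cone of $C$ (Theorem 9.6).

## 3 Structure of Locally Star-shaped Sets and Semilocally Convex Functions

Semilocal convexity depends only on restrictions to lines, and a convex function on a line remains SLC if finitely many of its values are increased. Hence the function equal to $1$ on a plane set without three collinear points, and to $0$ elsewhere, is SLC on $\mathbb{R}^2$. Such a set can be nonmeasurable [17]. We therefore need a notion of a large set that is adapted to lines.

**Definition 3.1.** Let $A\subseteq\mathbb{R}^n$. A set $V\subseteq\mathbb{R}^n$ is *open toward $A$* if, for all $v\in V$ and $a\in A$, we have $v+t(a-v)\in V$ for all small $t>0$.

For $A=\mathbb{R}^n$ these are the familiar radially open sets. The property holds for all open sets, and it is preserved under finite intersections and when $A$ is made smaller. If $V$ is open toward $A$ and $\lambda>0$, then $b+\lambda V$ is open toward $b+\lambda A$.

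A set $X$ is locally star-shaped exactly when it is open toward itself. If $h$ is SLC on $X$ and $\rho$ is real and continuous on an open set $O$, then
$$\{x\in X\cap O: h(x)<\rho(x)\}\ \text{ is open toward }X.\tag{3.1}$$

The next lemma adapts Baire's argument for separately continuous functions [1].

**Lemma 3.1.** *Let $\operatorname{aff}A=\mathbb{R}^n$, and let $U,V_1,V_2,\dots$ be open toward $A$. If $U\ne\emptyset$ and $U\cap\bigcap_kV_k=\emptyset$, then there are an index $k$ and a nonempty open set $B\subseteq\operatorname{cl}U$ with $B\cap V_k=\emptyset$. In particular, taking all $V_k=\emptyset$, we have $\operatorname{int}\operatorname{cl}U\ne\emptyset$.*

*Proof.* Call $P\subseteq\mathbb{R}^n$ *right-open* if, for each $s\in P$ and each coordinate vector $e_j$, we have $s+te_j\in P$ for all small $t>0$. We first prove the assertion for right-open sets, by induction on $n$. The case $n=0$ is trivial.

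For $P\subseteq\mathbb{R}^{n-1}\times\mathbb{R}$, put $P^t:=\{s:(s,t)\in P\}$. Sections of right-open sets are right-open, and $U^t\neq\emptyset$ for all $t$ in some nondegenerate interval $J$. By induction, for each $t\in J$ there are an index $k(t)$ and a nonempty open box $B(t)$ with rational vertices such that
$$B(t)\subseteq\operatorname{cl}(U^t),\qquad B(t)\cap V_{k(t)}^t=\emptyset.$$
Only countably many pairs $(k(t),B(t))$ occur. By Baire's theorem, one pair $(k,B_0)$ occurs for all $t$ in a dense subset $S$ of some open interval $J'$. Then $B_0\times J'\subseteq\operatorname{cl}U$. If $(s,t)\in V_k\cap(B_0\times J')$, then $(s,t')\in V_k$ for some $t'\in S$ slightly larger than $t$, which is impossible. This completes the induction.

In the general case, choose $a_0\in U$, and then $a_1,\dots,a_n\in A$ such that $a_0,\dots,a_n$ are affinely independent. Define
$$\Phi(s):=\frac{a_0+\sum_js_ja_j}{1+\sum_js_j},\qquad s\in[0,\infty)^n.$$
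This continuous map sends $(0,\infty)^n$ homeomorphically onto the interior of $\operatorname{conv}\{a_0,\dots,a_n\}$. Moreover,
$$\Phi(s+te_j)=\Phi(s)+\frac{t}{1+t+\sum_ls_l}\,\big(a_j-\Phi(s)\big).$$
Thus $\Phi^{-1}(U)$ and all $\Phi^{-1}(V_k)$ are right-open, and $0\in\Phi^{-1}(U)$. The first part gives a nonempty open set $B'\subseteq\operatorname{cl}\Phi^{-1}(U)$ that misses some $\Phi^{-1}(V_k)$. Since $B'\subseteq(0,\infty)^n$, the set $B:=\Phi(B')$ has the required properties. □

For the rest of this section, **$X$ is locally star-shaped and $\operatorname{aff}X=\mathbb{R}^n$.**

**Definition 3.2.** A set $R\subseteq X$ is *$X$-residual* if it contains a countable intersection of subsets of $X$ that are open toward $X$ and dense in $X$.

The set $X$ is $X$-residual, and so is any countable intersection of $X$-residual sets.

**Lemma 3.2.**

(i) *The open set $G:=\operatorname{int}\operatorname{cl}X$ satisfies $X\subseteq\operatorname{cl}G$.*

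(ii) *Let $A\subseteq X$ with $\operatorname{aff}A=\mathbb{R}^n$. Every nonempty $U\subseteq\operatorname{cl}X$ that is open toward $A$ meets every $X$-residual set. In particular, $X$-residual sets are dense in $X$.*

(iii) *For $x\in X$ and $\lambda\in(0,1)$, the set $X\cap((1-\lambda)x+\lambda X)$ has affine hull $\mathbb{R}^n$.*

*Proof.* For (i), apply the last assertion of Lemma 3.1 to the intersections of $X$ with small open balls centered in $X$.

If (ii) failed, Lemma 3.1 would give a nonempty open subset of $\operatorname{cl}X$ that misses a dense subset of $X$. This is impossible.

The set in (iii) contains an initial piece of the segment from $x$ to each $y\in X$. Its affine hull therefore contains $X$. □

**Lemma 3.3.** *Let $h$ be SLC on $X$, let $x,y\in X$, and put $z_s:=(1-s)x+sy$. The set $J:=\{s\in(0,1):z_s\in X\}$ is open, and*
$$h(z_s)\le(1-s)h(x)+sh(y)$$
*for all but countably many $s\in J$.*

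*Proof.* Local star-shapedness at $z_s$, applied toward $x$ and toward $y$, shows that $J$ is open. Put $\psi(s):=h(z_s)-(1-s)h(x)-sh(y)$, so that $\psi(0)=\psi(1)=0$. For $s\in J$ and small $t>0$, semilocal convexity at $z_s$ gives
$$\psi((1-t)s)\le(1-t)\psi(s),\qquad\psi(s+t(1-s))\le(1-t)\psi(s).$$
Hence every $s$ with $\psi(s)>0$ is a strict local maximizer of $\psi$. There are only countably many of these, because each is the unique maximizer on an interval with rational endpoints. □

**Theorem 3.4.** *If $h$ is SLC on $X$, then $\{x\in X:\partial_Xh(x)\ne\emptyset\}$ is $X$-residual.*

*Proof.* For $z\in G=\operatorname{int}\operatorname{cl}X$, define
$$\varphi(z):=\sup_{r>0}\ \inf\{h(x):x\in X,\ \|x-z\|<r\}.$$
Then $\varphi\le h$ on $X\cap G$. Fix an open ball $B\subseteq G$.

*Step 1: $\varphi$ is convex on $B$.* Put $E:=\{(x,\alpha):x\in X\cap B,\ \alpha>h(x)\}$. The epigraph of $\varphi|_B$ is $(\operatorname{cl}E)\cap(B\times\mathbb{R})$. It therefore suffices to prove that convex combinations of two points of $E$ lie in $\operatorname{cl}E$.

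Take $(x,\alpha),(y,\beta)\in E$, $\lambda\in(0,1)$ and $\delta>0$. By (3.1), the set
$$V:=\{v\in X\cap B:\|v-y\|<\delta,\ h(v)<\beta\}$$
is open toward $X$, and it contains $y$. The set $(1-\lambda)x+\lambda V$ lies in $B\subseteq\operatorname{cl}X$ and is open toward $X\cap((1-\lambda)x+\lambda X)$. By Lemma 3.2(ii) and (iii), it meets $X$. Thus $(1-\lambda)x+\lambda v\in X$ for some $v\in V$.

By Lemma 3.3, there are numbers $s$ arbitrarily close to $\lambda$ with $(1-s)(x,\alpha)+s(v,\beta)\in E$. Letting $s\to\lambda$ and then $\delta\to0$ gives $(1-\lambda)(x,\alpha)+\lambda(y,\beta)\in\operatorname{cl}E$.

*Step 2: $\varphi$ is finite on $B$.* The effective domain of $\varphi|_B$ is convex and contains the dense subset $X\cap B$, so it equals $B$. Suppose that $\varphi$ takes the value $-\infty$ in $B$. By (C1), $\varphi\equiv-\infty$ on $B$. The sets $\{x\in X\cap B:h(x)<-k\}$, $k\ge1$, are then dense in $B$. They are open toward $X$, and their intersection is empty because $h$ is real-valued. This contradicts Lemma 3.1 with $U=X\cap B$.

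*Step 3: subgradients.* By Steps 1 and 2 and (C1), $\varphi$ is finite and continuous on $G$. The sets
$$V_k:=\{x\in X\cap G:h(x)<\varphi(x)+1/k\}$$
are open toward $X$ by (3.1). The definition and continuity of $\varphi$ show that they are dense in $G$. By Lemma 3.2(i), they are dense in $X$.

Let $x\in\bigcap_kV_k$, so that $h(x)=\varphi(x)$. Let $\zeta$ be a subgradient at $x$ of the restriction of $\varphi$ to a ball in $G$ centered at $x$. For $y\in X$ and small $t>0$,
$$h(x)+t\langle\zeta,y-x\rangle\le\varphi(x+t(y-x))\le h(x+t(y-x))\le h(x)+t(h(y)-h(x)).$$
Hence $\zeta\in\partial_Xh(x)$. □

Optimality conditions concern a prescribed point, which need not belong to the set in Theorem 3.4. We therefore pass from generic points to generic directions.

**Definition 3.3.** Let $h:X\to\mathbb{R}$ and $\bar x\in X$. A closed, possibly empty, set $Z\subseteq\mathbb{R}^n$ is a *generic upper regular convexificator (GURC)* of $h$ at $\bar x$ if
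$$\sigma_Z(x-\bar x)\le h^+(\bar x;x-\bar x)\qquad\forall x\in X,\tag{3.2}$$
with equality for all $x$ in an $X$-residual set.

Every URC is a GURC. The next theorem shows that SLC functions always have a GURC.

**Theorem 3.5.** *If $h$ is SLC on $X$, then $\partial_Xh(\bar x)$ is a GURC of $h$ at every $\bar x\in X$.*

*Proof.* We may assume $\bar x=0$ and $h(0)=0$. Put $Z:=\partial_Xh(0)$ and $C:=\operatorname{int}\operatorname{conv}X$. Inequality (3.2) follows from the definition of $Z$. We have $tC\subseteq C$ for $t\in(0,1]$. Also $G\subseteq C$, so $X\cap C$ is dense in $X$ by Lemma 3.2(i).

Let $H$ be the supremum of the affine functions that lie below $h$ on $X$. By Theorem 3.4, $H$ is a proper convex function that equals $h$ on an $X$-residual set $R$. It is finite on $\operatorname{conv}X$, and hence continuous on $C$. We claim that
$$\lim_{t\downarrow0}H(tx)/t=\sigma_Z(x)\qquad\forall x\in C.\tag{3.3}$$
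If $H(0)=0$, then $Z=\partial H(0)$ and (C2) applies. If $H(0)<0$, then $Z=\emptyset$, and the limit is $-\infty$ because $H(tx)\le(1-t)H(0)+tH(x)$.

Since $\sigma_Z\le h$ on $X$, the function $\sigma_Z$ is either identically $-\infty$ or finite and continuous on $C$. Thus the functions $\rho_k:=\max\{\sigma_Z+1/k,-k\}$ are finite and continuous on $C$. There they exceed $\sigma_Z$ strictly and decrease to it. It suffices to show that each set
$$V_k:=\{x\in X\cap C:h^+(0;x)<\rho_k(x)\}$$
is open toward $X$ and dense in $X$.

*Openness toward $X$.* Let $x\in V_k$ and $y\in X$. Choose $t\in(0,1)$ so small that $tx,ty\in X$ and $h(tx)<t\rho_k(x)$. For small $s>0$, the point $x_s:=x+s(y-x)$ lies in $X\cap C$, the point $tx_s$ lies in $X$, and
$$h(tx_s)\le(1-s)h(tx)+sh(ty)<t\rho_k(x_s).$$
By (2.3), $x_s\in V_k$.

*Density.* Let $x\in X\cap C$ and $\delta>0$. By (3.3), there is $t\in(0,1)$ with $tx\in X$ and $H(tx)<t\rho_k(x)$. The set
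$$U:=\{u\in X\cap C:\|u-x\|<\delta,\ H(tu)<t\rho_k(u)\}$$
is the intersection of $X$ with an open set, and it contains $x$. Hence $X\cap tU$ is nonempty and open toward $X\cap tX$. By Lemma 3.2(ii) and (iii), it meets $R$. So some $u\in U$ satisfies $tu\in X$ and $h(tu)=H(tu)<t\rho_k(u)$. By (2.3), $u\in V_k$. □

**Remark 3.1.** Suppose that $h_1:\mathbb{R}^n\to\mathbb{R}$ has a bounded URC $Z$ at $\bar x$ and that $h_2$ is SLC on $X$. Then $Z+\partial_Xh_2(\bar x)$ is a GURC of $h_1+h_2$, because $h_1^+(\bar x;\cdot)$ is finite and $h_2^+(\bar x;x-\bar x)$ is a limit. This covers, for example, the sum of any smooth function and any SLC function.

## 4 Constraint Qualifications

Fix $\bar x\in K$. Throughout this section we assume the following.

- **(A1)** $X$ is locally star-shaped, $\operatorname{aff}X=\mathbb{R}^n$, $T_X(\bar x)$ is convex, and $K$ is locally star-shaped at $\bar x$.
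- **(A2)** For $i\in I(\bar x)$, the function $g_i$ has a GURC $Z_i$ at $\bar x$ with $0\notin Z_i$.
- **(A3)** For $i\notin I(\bar x)$ and $x\in X$, we have $g_i(\bar x+t(x-\bar x))\le0$ for all small $t>0$.

The hypotheses of Theorem 2.1 imply all three. For (A3), upper semicontinuity at $\bar x$ along each ray is enough. Put
$$\Gamma:=\bigcup_{i\in I(\bar x)}Z_i,\qquad L:=T_X(\bar x)\cap\Gamma^\circ.$$
The set $L$ is a closed convex cone.

**Definition 4.1.** The *spanning constraint qualification* (SpCQ) holds if $\operatorname{aff}K=\mathbb{R}^n$.

The first lemma follows the arguments of [9, Lemma 4.1 and Theorem 4.4].

**Lemma 4.1.** *We have $K-\bar x\subseteq L$. Moreover, $\sigma_{Z_i}(d)<0$ for all $d\in\operatorname{int}L$ and $i\in I(\bar x)$.*

*Proof.* Let $x\in K$ and $i\in I(\bar x)$. Since $K$ is locally star-shaped at $\bar x$, we have $\sigma_{Z_i}(x-\bar x)\le g_i^+(\bar x;x-\bar x)\le0$. Together with (2.2), this gives the inclusion.

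If the closed ball of radius $\varepsilon>0$ around $d$ lies in $L$, then $\langle\zeta,d\rangle\le-\varepsilon\|\zeta\|$ for all $\zeta\in Z_i$. Since $Z_i$ is closed and omits $0$, it follows that $\sigma_{Z_i}(d)<0$. □

**Lemma 4.2.** *Suppose that $\operatorname{int}L\ne\emptyset$. Let $R$ be $X$-residual, and let $O$ be an open set that meets $L$ and is invariant under multiplication by positive scalars. Then $x-\bar x\in O\cap D_K(\bar x)$ for some $x\in R$.*

*Proof.* The set $O':=(O\cap\operatorname{int}L)\setminus\{0\}$ is nonempty, open, invariant under positive scalars, and contained in $T_X(\bar x)$. By (2.2), the set $U:=X\cap(\bar x+O')$ is nonempty. It is open toward $X$.

By (A2) and Lemma 3.2(ii), there is $x\in U\cap R$ such that
$$g_i^+(\bar x;x-\bar x)=\sigma_{Z_i}(x-\bar x)\qquad\forall i\in I(\bar x).$$
These values are negative by Lemma 4.1. Now (A3) and the local star-shapedness of $X$ give $x-\bar x\in D_K(\bar x)$. □

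**Theorem 4.3.** *SpCQ holds if and only if $\operatorname{int}L\ne\emptyset$. In that case, $\operatorname{cl}D_K(\bar x)=T_K(\bar x)=L$ and*
$$N_K(\bar x)=L^\circ=N_X(\bar x)+\sum_{i\in I(\bar x)}\operatorname{cl}\operatorname{pos}Z_i=N_X(\bar x)+\operatorname{cl}\operatorname{pos}\Gamma.\tag{4.1}$$

*Proof.* Under SpCQ, the convex set $L\supseteq K-\bar x$ has nonempty interior.

Conversely, let $\operatorname{int}L\neq\emptyset$, and let $B$ be an open ball centered in $L$. Lemma 4.2, applied to $O=\bigcup_{\lambda>0}\lambda B$, shows that $D_K(\bar x)$ meets $B$. With Lemma 4.1 we obtain
$$L\subseteq\operatorname{cl}D_K(\bar x)\subseteq T_K(\bar x)\subseteq L.$$
In particular, $K$ lies in no hyperplane.

Applying (C3) to $L=T_X(\bar x)\cap\bigcap_iZ_i^\circ$ gives the second equality in (4.1). The third follows because $\sum_i\operatorname{cl}\operatorname{pos}Z_i\subseteq\operatorname{cl}\operatorname{pos}\Gamma\subseteq L^\circ$ and $L^\circ$ is a convex cone containing $N_X(\bar x)$. □

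**Corollary 4.4.** *If $X=\mathbb{R}^n$, then DCQ implies SpCQ.*

*Proof.* DCQ and Lemma 4.1 give $\langle\zeta,y-\bar x\rangle\le-\varepsilon\|\zeta\|$ for all $\zeta\in\Gamma$. Hence the ball of radius $\varepsilon$ around $y-\bar x$ lies in $\Gamma^\circ=L$, and Theorem 4.3 applies. □

The converse fails even for one constraint with a bounded URC, whichever URC is chosen.

**Example 4.1.** Let $X=\mathbb{R}^3$, $\bar x=0$ and $c(x):=\sqrt{x_1^2+x_2^2}-x_3$. Choose a dense sequence $(v_k)$ in $\mathbb{R}^3$, any three terms of which are linearly independent. Put
$$S:=\bigcup_k\{x:\langle v_k,x\rangle=0,\ \|x\|\ge1/k\},$$
and let $g=1$ on $S$ and $g=c$ elsewhere.

A ray from $0$ lies in at most two of the planes $v_k^\perp$, so an initial piece of it misses $S$. Thus $g^+(0;\cdot)=c$, the set $K=\{g\le0\}$ is locally star-shaped at $0$, and SpCQ holds. The URCs of $g$ at $0$ are the closed subsets of the disc
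$$\Delta:=\{(u,v,-1):u^2+v^2\le1\}$$
that contain its boundary circle. Hence (A1)–(A3) hold, and DCQ would force $K$ to contain a circle.

Every circle has a compact arc that avoids $0$ and has linearly independent endpoints $p,q$. For infinitely many $k$, we have $\langle v_k,p\rangle<0<\langle v_k,q\rangle$. For large such $k$, the arc meets $v_k^\perp$ at a point of $S$. So DCQ fails.

## 5 Optimality Conditions

We now state the main theorem. The use of recession cones for unbounded convexificators, as in (iii), goes back to Luc [13]; see also the horizon terms in [11].

**Theorem 5.1.** *Assume (A1)–(A3) and SpCQ. Let $f$ be SLC at $\bar x$ on $K$, and let $Z_0$ be any GURC of $f$ at $\bar x$. Put $C_i:=\operatorname{cl}\operatorname{conv}Z_i$ and $I_*:=\{i\in I(\bar x):Z_i\ne\emptyset\}$. The following are equivalent.*

(i) *$\bar x$ is an optimal solution of (2.1).*

(ii) *$0\in C_0+\operatorname{cl}\operatorname{pos}\Gamma+N_X(\bar x)$.*

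(iii) *There are $\lambda_i\ge0$, $i\in I_*$, such that*
$$0\in C_0+\sum_{i\in I_*}\lambda_i*C_i+N_X(\bar x).$$

*Proof.* By Theorem 4.3, $\operatorname{int}L\ne\emptyset$. Lemma 4.1 then gives $0\notin C_i$ for $i\in I_*$. By (4.1) and (C4), each of (ii) and (iii) is equivalent to
$$0\in C_0+L^\circ.\tag{5.1}$$
Write $\sigma:=\sigma_{Z_0}=\sigma_{C_0}$. From (3.2) and (2.3),
$$\sigma(x-\bar x)\le f^+(\bar x;x-\bar x)\le f(x)-f(\bar x)\qquad\forall x\in K.\tag{5.2}$$

Suppose that (5.1) holds, and take $\eta\in C_0$ with $-\eta\in L^\circ$. For $x\in K$, Lemma 4.1 and (5.2) give $0\le\langle\eta,x-\bar x\rangle\le f(x)-f(\bar x)$. Thus $\bar x$ is optimal.

Conversely, let $\bar x$ be optimal. By (5.2), $\sigma<+\infty$ on $\operatorname{pos}(K-\bar x)$. This convex cone contains $D_K(\bar x)$, so it is dense in $L$ by Theorem 4.3. It therefore contains $\operatorname{int}L$. Hence $\sigma$ is either identically $-\infty$ or finite and continuous on $\operatorname{int}L$. In both cases, the set
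$$O:=\{d\in\operatorname{int}L:\sigma(d)<0\}$$
is open and invariant under positive scalars.

Suppose that $O\ne\emptyset$. Apply Lemma 4.2 with the $X$-residual set on which (3.2) is an equality for $f$ and $Z_0$. We obtain $d\in D_K(\bar x)$ with $f^+(\bar x;d)=\sigma(d)<0$, which contradicts optimality. Therefore $\sigma\ge0$ on $\operatorname{int}L$, and in particular $Z_0\ne\emptyset$.

For $d\in L$, $e\in\operatorname{int}L$ and $s>0$, we now have
$$0\le\sigma(d+se)\le\sigma(d)+s\sigma(e).$$
Letting $s\downarrow0$ gives $\sigma\ge0$ on $L$. Thus $0$ minimizes the sum of $\sigma$ and the convex indicator function of $L$. Both functions are finite on $\operatorname{int}L$, so (C3) yields $0\in\partial\sigma(0)+L^\circ=C_0+L^\circ$. □

**Remark 5.1.** Theorem 2.1 follows from Theorem 5.1 and Corollary 4.4, since $N_{\mathbb{R}^n}(\bar x)=\{0\}$ and $C_0=\operatorname{conv}Z_0$ when $Z_0$ is bounded. If $Z_i$ is nonempty and bounded, then $\lambda_i*C_i=\lambda_i\operatorname{conv}Z_i$ for every $\lambda_i\ge0$. So, for bounded convexificators, (iii) is the ordinary KKT condition.

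For tangentially convex data, Abadie's CQ also covers some feasible sets of lower dimension; see [15]. For SLC objectives, no such extension is possible.

**Theorem 5.2.** *Assume (A1)–(A3). Then SpCQ holds if and only if*
$$0\in\partial_Xf(\bar x)+\operatorname{cl}\operatorname{pos}\Gamma+N_X(\bar x)$$
*for every $f$ that is SLC on $X$ and attains its minimum over $K$ at $\bar x$.*

*Proof.* Under SpCQ, the inclusion follows from Theorems 3.5 and 5.1.

Suppose that $K$ lies in a hyperplane $P$. Let $f=1$ on $P$ and $f=0$ elsewhere. On each line, $f$ is constant or is zero except at one point, where it equals $1$. Hence $f$ is SLC on $X$. It is constant on $K$, so $\bar x$ is optimal. For $y\in X\setminus P$ we have $f^+(\bar x;y-\bar x)=-\infty$. Thus $\partial_Xf(\bar x)=\emptyset$, and the inclusion fails. □

When all the data are SLC at every point, the assumptions on convexificators and on nonbinding constraints are no longer needed. Only the condition on the ground set remains, and it is necessary.

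**Theorem 5.3.** *Let $X\subseteq\mathbb{R}^n$ be locally star-shaped and let $\bar x\in X$. Call Problem (2.1) admissible if $f,g_1,\dots,g_m$ are SLC on $X$, $\bar x\in K$, and some $y\in X$ satisfies $g_i(y)<0$ for all $i$. Here $m$ is arbitrary. The following are equivalent.*

(a) *$T_X(\bar x)$ is convex.*

(b) *In every admissible problem, $\bar x$ is optimal if and only if*
$$0\in\partial_Xf(\bar x)+\sum_{i\in I(\bar x)}\operatorname{pos}\partial_Xg_i(\bar x).\tag{5.3}$$

(c) *In every admissible problem, $\bar x$ is optimal if and only if there is $\lambda\in\mathbb{R}^m_+$ such that*
$$f(x)+\sum_{i=1}^m\lambda_ig_i(x)\ge f(\bar x)\qquad\forall x\in X.\tag{5.4}$$

*If (a) fails, then (b) and (c) already fail for affine data.*

*Proof.* We may assume $\bar x=0$. Adding subgradient inequalities shows that (5.3) implies (5.4), where $\lambda_i=0$ if $i\notin I(0)$ or $\partial_Xg_i(0)=\emptyset$. Also, (5.4) implies optimality. Hence (b) implies (c).

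(a) ⇒ (b). Let $0$ be optimal in an admissible problem. The case $X=\{0\}$ is trivial. Otherwise we work in the linear span of $X$, since relative subgradients in that subspace are also relative subgradients in $\mathbb{R}^n$. So assume $\operatorname{aff}X=\mathbb{R}^n$.

Semilocal convexity of the $g_i$ gives (A3) and the local star-shapedness of $K$. Thus (A1) holds. By Theorem 3.5, $Z_0:=\partial_Xf(0)$ and $Z_i:=\partial_Xg_i(0)$ are GURCs. For $i\in I(0)$, the inequality $g_i(y)<g_i(0)$ gives $0\notin Z_i$, so (A2) holds.

The set $\{x\in X:g_i(x)<0\ \forall i\}$ is nonempty and open toward $X$. Its closure has interior points by Lemma 3.1, so SpCQ holds. Theorem 5.1 now gives condition (iii) of that theorem.

Every nonempty set $\partial_Xh(0)$ has recession cone $X^\circ=N_X(0)$. Therefore $N_X(0)$ and the terms with $\lambda_i=0$ in (iii) are absorbed by $\partial_Xf(0)$. This proves (5.3).

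(c) ⇒ (a). Suppose that $T:=T_X(0)$ is not convex. Choose $d\in(\operatorname{conv}T)\setminus T$ and a closed cube $Q$ centered at $d$ that misses $T$. The cone generated by $Q$ is pointed and polyhedral, and it meets $T$ only at $0$. Describe it by finitely many inequalities $\ell_j\le0$, with nonzero linear forms $\ell_j$.

The strict system $\ell_j(x)<0$ has no solution in $X\subseteq T$. It is solved by $d\in\operatorname{cl}\operatorname{cone}(\operatorname{conv}X)$, and hence by some $z\in\operatorname{conv}X$.

Take a minimal subsystem with no solution in $X$. It has at least two members, because a linear form that is negative at $z$ is negative somewhere on $X$. Let $f$ be one of its forms and $g_1,\dots,g_m$ the others. By minimality, some $y\in X$ satisfies $g_i(y)<0$ for all $i$. So the problem is admissible.

If some $x\in K$ had $f(x)<0$, then $x+t(y-x)\in X$ would solve the subsystem for small $t>0$. Thus $0$ is optimal. However, (5.4) would extend by linearity to $\operatorname{conv}X$, and it fails at $z$. □

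Semilocal convexity is an algebraic notion, and the multiplier rule extends to spaces without a topology.

**Corollary 5.4.** *Let $X$ be a locally star-shaped subset of a real vector space, and let $f,g_1,\dots,g_m$ be SLC on $X$. Suppose that $g_i(y)<0$ for all $i$ and some $y\in X$. Let $\bar x\in K$ be such that $\operatorname{cone}(X-\bar x)$ is convex, as is the case when $X$ is convex. Then $\bar x$ is optimal if and only if (5.4) holds for some $\lambda\in\mathbb{R}^m_+$.*

*Proof.* Sufficiency is clear. Let $\bar x=0$ be optimal, and let $M$ be a finite-dimensional subspace containing $y$. The set $X\cap M$ is locally star-shaped, and $\operatorname{cone}(X\cap M)=M\cap\operatorname{cone}X$ is convex. By (2.2) and Theorem 5.3, the set $\Lambda_M$ of all $\lambda\ge0$ that satisfy (5.4) on $X\cap M$ is nonempty. It is closed, and evaluation at $y$ shows that it is bounded.

Since $\Lambda_{M+M'}\subseteq\Lambda_M\cap\Lambda_{M'}$, these compact sets have a common point. That point satisfies (5.4) on $X$. □

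The first example is covered by our results, although neither function has a URC.

**Example 5.1.** Choose inductively a countable dense set $E\subseteq\mathbb{R}^2$ without three collinear points. Let $Q\subseteq\mathbb{R}^3$ be the union of the lines $\mathbb{R}(e,1)$, $e\in E$. Both $Q$ and its complement are dense. Put $w(x):=\|x\|$ on $Q$ and $w(x):=0$ elsewhere. With $c$ and $\Delta$ as in Example 4.1 and $a\in\mathbb{R}^3$, let
$$X=\mathbb{R}^3,\qquad f(x):=\langle a,x\rangle+w(x),\qquad g(x):=c(x)+2w(x).$$
On lines through $0$, both functions are convex. Every other line meets $Q$ in at most two points. Hence $f$ and $g$ are SLC on $\mathbb{R}^3$, although they are discontinuous at every $x\ne0$.

By positive homogeneity, $f^+(0;\cdot)=f$ and $g^+(0;\cdot)=g$. These functions are not lower semicontinuous, so neither $f$ nor $g$ has a URC at $0$. The feasible set has empty interior, but strictly feasible points exist.

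Here $\partial_Xf(0)=\{a\}$ and $\partial_Xg(0)=\Delta$. By Theorem 5.3, $0$ is optimal exactly when $-a\in\operatorname{pos}\Delta$, that is, when $a_3\ge\sqrt{a_1^2+a_2^2}$.

The second example shows that "$X$-residual" cannot be replaced by "dense" in Definition 3.3. It also shows that semilocal convexity at $\bar x$ alone does not suffice in Theorem 5.3.

**Example 5.2.** Let $X=\mathbb{R}^2$. Split $\mathbb{R}^2\setminus\{0\}$ into two dense sets $D_1$ and $D_2$, each a union of open rays from $0$. Put $f(0)=g(0)=0$ and
$$(f(x),g(x)):=\begin{cases}(\|x\|,\,-x_2),&x\in D_1,\\(-x_2,\,\|x\|),&x\in D_2.\end{cases}$$
Both functions are positively homogeneous, and hence SLC at $0$. Their common subdifferential $Z=\{(0,-1)\}$ at $0$ satisfies (3.2) for each of them, with equality on a dense set.

The set $K=\{0\}\cup\{x\in D_1:x_2\ge0\}$ is star-shaped at $0$, satisfies SpCQ and contains strictly feasible points. The origin is optimal, but $0\notin Z+\operatorname{cl}\operatorname{pos}Z$.

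The last example shows that Abadie's CQ cannot replace SpCQ, even when the objective has a subgradient.

**Example 5.3.** Let $X=\mathbb{R}^2$, $g_1(x)=x_2$ and $g_2(x)=-x_2$. Let $f(x)=|x_1|$ if $x_2=0$, and $f(x)=x_1$ otherwise. Then $f$ is SLC on $\mathbb{R}^2$, the origin is optimal, and $\partial_Xf(0)=\{(1,0)\}$. With $\Gamma=\{(0,1),(0,-1)\}$ we have $T_K(0)=\Gamma^\circ$. Nevertheless, $0\notin\partial_Xf(0)+\operatorname{cl}\operatorname{pos}\Gamma$.

## 6 Conclusions

Under (A1)–(A3), the KKT characterization of [9] remains valid for generic and possibly unbounded convexificators, provided that the feasible set lies in no hyperplane. In this framework, that qualification is necessary and sufficient for the class of semilocally convex objectives.

Functions that are semilocally convex at every point supply their own generic convexificators. For such data on a locally star-shaped subset of $\mathbb{R}^n$, the KKT theorem under strict feasibility is valid precisely at the points where the tangent cone of that set is convex. All results here concern finitely many inequality constraints, and only the Lagrangian form has been extended to infinite dimensions.
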